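\documentclass[runningheads,orivec]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Optimal rates for tree inference with varifold distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the reconstruction of a rooted tree embedded in a Euclidean space from noisy copies of its root-to-node paths, a model for the inference of cell differentiation from RNA velocity. Maignant, Conrad and von Tycowicz proved that, for exact paths, the squared varifold distance is asymptotically a shortest-path distance as the kernel bandwidths vanish. We strengthen this limit to an error bound that allows each path to be perturbed separately, by up to $\eps$ in position and tangent. The bound holds uniformly over the tree, and its constant depends on neither the dimension nor the number of nodes. If branches separate at order $a\geq1$, the best bandwidths give an error of order exactly $\eps^{2/(2a+1)}$. For $a\geq2$, we prove that no representation of curves in a Hilbert space has a better rate. The loss is due to the Hilbert structure itself: for unrestricted dissimilarities, the optimal rate is $\eps^{1/a}$.
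\keywords{varifold \and tree \and optimal rate \and metric cotype.}
\end{abstract}

\section{Introduction}
A single-cell sequencing experiment measures each cell only once, so the course of a process such as differentiation has to be pieced together from many cells caught at different stages. This task is called trajectory inference \cite{saelens}. RNA velocity \cite{lamanno} attaches a direction of change to every measured cell, and following these directions backwards gives each cell a curve that approximates its history. Ideally, two such curves agree until the lineages split and diverge afterwards.

Maignant, Conrad and von Tycowicz \cite{mct} proposed to compare these curves as oriented varifolds \cite{kaltenmark}. Their main result \cite[Proposition 1]{mct} concerns the exact paths of a fixed embedded tree, subject to three geometric conditions. It states that the squared varifold distance becomes additive along the tree when the two bandwidths of the kernel tend to zero at comparable speeds. The same result is the guarantee behind their method VeloTree \cite{velotree}. Both papers stress that a small bandwidth favors precision and a large one favors robustness. However, the additivity statement has no error term and does not allow for noise, while their continuity statement for deformed curves is at a fixed bandwidth.

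Here we determine the outcome of this trade-off. We show that noise of size $\eps$ contributes an error of order $\eps^2/\sigma^2$ at bandwidth $\sigma$, because the term of order $\eps/\sigma$ cancels. The resulting rate is sharp for Gaussian varifolds. For branches that separate at order two or more, it is also optimal among all maps from curves to a Hilbert space. The proof of this last fact uses the metric cotype inequality of Mendel and Naor \cite{mn}, which extends a line of work begun by Enflo \cite{enflo}. Obstructions to Hilbert embeddings have previously been used to delimit kernel methods for persistence diagrams \cite{cb,bw}. Minimax bounds for embedded graphs are known in the different setting of point samples \cite{lrw}.

Section \ref{sec:problem} sets up the model and Section \ref{sec:varifold} recalls the varifold distance. We prove the error bound in Section \ref{sec:upper} and its optimality in Section \ref{sec:lower}.

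\section{Description of the noisy problem}
\label{sec:problem}
As in \cite{mct}, we consider a finite tree $T$ with root $r$, drawn in $\bR^n$, $n\geq2$, so that its edges are simple arcs meeting only at shared nodes. We identify $T$ with the union of these arcs. For points $p,q\in T$, which need not be nodes, let $[p,q]$ be the arc joining them and $\ell(p,q)$ its length. Write $|p|=\ell(r,p)$, and let $p\wedge q$ be the last point common to $[r,p]$ and $[r,q]$. The arc-length parameterization
\[
\gamma_p:[0,|p|]\to\bR^n
\]
of $[r,p]$ is assumed to be $C^1$. For $p\neq r$, we denote its unit tangent at $p$ by $\vec t(p)$. The geometry is controlled by a constant $M\geq1$.

\begin{assumption}\label{A1}
Paths have bounded length, curvature and distortion. For every $p$, we have $|p|\leq M$, the map $\gamma_p'$ is $M$-Lipschitz, and
\[
\|\gamma_p(s)-\gamma_p(s')\|\geq |s-s'|/M\qquad\text{for all }s,s'.
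\]
\end{assumption}

\begin{assumption}\label{A2}
Curvature has bounded variation. For every $p$, the map $\gamma_p''$ agrees almost everywhere with a function of total variation at most $M$.
\end{assumption}

Every tree with $C^1$ paths and closed edges of class $C^3$ satisfies both assumptions for some $M$, by compactness. They therefore cover all the smooth trees of \cite{mct}. To describe how branches move apart, we set
\[
\psi(u)=\inf\bigl\{\|(p,\vec t(p))-(q,\vec t(q))\| : p,q\in T\setminus\{r\},\ \ell(p,q)\geq u\bigr\},
\]
with $\inf\emptyset=\infty$. Again by compactness, $\psi(u)>0$ for $u>0$. The next assumption serves only to express the error as a power of the noise level.

\begin{assumption}\label{A3}
Branches separate at order $a\geq1$. For all $u>0$, we have $\psi(u)\geq u^a/M$.
\end{assumption}

The value $a=1$ describes branches that leave a node with different curvature vectors. If the curvature vector is Lipschitz along paths, then any branching node other than the root forces $a\geq2$, by Taylor's formula.

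We now add noise. For $0\leq\eps\leq1/2$, an \emph{$\eps$-observation} of $p\in T$ is an oriented curve $X$ admitting a continuous, piecewise $C^1$ parameterization $\tilde\gamma$ on $[0,|p|]$ with
\begin{equation}\label{eq:noise}
\|\tilde\gamma-\gamma_p\|_\infty\leq\eps,\qquad \|\tilde\gamma'-\gamma_p'\|_\infty\leq\eps.
\end{equation}
This parameterization is not part of the data. One example is the image of $[r,p]$ under a deformation $\phi$ with $\|\phi-\mathrm{id}\|_\infty\leq\eps$ and $\|d\phi-I\|_\infty\leq\eps$, which is the kind of noise discussed in \cite{mct}. Another is an inscribed polygon of arc-length step at most $\eps/M$. Every observation has its own perturbation, so two observed curves need not have any point in common.

\section{Oriented varifolds of noisy curves}
\label{sec:varifold}
Let $W$ be the reproducing kernel Hilbert space on $\bR^n\times\mathbb S^{n-1}$ with kernel
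\[
K((x,t),(x',t'))=e^{-\|x-x'\|^2/\sigma_x^2}\,e^{-\|t-t'\|^2/\sigma_t^2}.
\]
Following \cite{kaltenmark}, an oriented curve $X$ defines an element $\mu_X\in W^*$, which integrates functions of position and unit tangent along $X$. The map $X\mapsto\mu_X$ is additive under concatenation, and
\[
\langle\mu_X,\mu_Y\rangle=\iint_{X\times Y}K\bigl((x,\vec t(x)),(y,\vec t(y))\bigr)\,d\ell(x)\,d\ell(y)\geq0.
\]
The dissimilarity of \cite{mct} is
\[
\Delta(X,Y)=\|\mu_X-\mu_Y\|^2.
\]

It is convenient to merge the two Gaussians. Put $\sigma=\sigma_x$, $\lambda=\sigma_x/\sigma_t$,
\[
G(v)=e^{-\|v\|^2/\sigma^2}\quad(v\in\bR^{2n}),\qquad z_p=(\gamma_p,\lambda\gamma_p').
\]
For $X$ as in \eqref{eq:noise}, write $J_X=\|\tilde\gamma'\|$ and $(\tilde\gamma,\lambda\tilde\gamma'/J_X)=z_p+\xi_X$. Then
\begin{equation}\label{eq:xi}
|J_X-1|\leq\eps,\qquad\|\xi_X\|\leq(1+2\lambda)\eps.
\end{equation}
If $X$ and $Y$ are observations of $p$ and $q$, we have
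\begin{equation}\label{eq:inner}
\langle\mu_X,\mu_Y\rangle=\int_0^{|p|}\!\!\int_0^{|q|}G(v+\eta)\,J_X(s)J_Y(s')\,ds'\,ds,
\end{equation}
where $v=z_p(s)-z_q(s')$ and $\eta=\xi_X(s)-\xi_Y(s')$.

Throughout, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $M$, and on $a$ where it appears. Derivatives are measured in operator norm. We need two estimates on $G$. First, for $k=0,1,2$ and $\|\eta\|=O(\sigma)$,
\begin{equation}\label{eq:G1}
\|\nabla^kG(v+\eta)\|\leq C\sigma^{-k}e^{-\|v\|^2/(2\sigma^2)}.
\end{equation}
Indeed, differentiation gives $\|\nabla^kG(w)\|\leq C\sigma^{-k}e^{-3\|w\|^2/(4\sigma^2)}$, and we have $\frac34\|v+\eta\|^2\geq\frac12\|v\|^2-\frac32\|\eta\|^2$. Second, for $k=0,1$ and $\|v\|,\|v'\|\geq\rho$,
\begin{equation}\label{eq:G2}
\|\nabla^kG(v)-\nabla^kG(v')\|\leq C\sigma^{-k-1}e^{-\rho^2/(2\sigma^2)}\|v-v'\|.
\end{equation}
To see this, take the segment from $v$ to $v'$ and replace its part inside the ball $B(0,\rho)$ by a shortest arc on the bounding sphere. The resulting path has length at most $\frac\pi2\|v-v'\|$, and we integrate \eqref{eq:G1} along it.

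\section{Estimation of a shortest-path distance}
\label{sec:upper}
Let $\kappa$ denote the curvature of the paths, which is defined almost everywhere on $T$. We introduce
\[
d_\lambda(p,q)=\int_{[p,q]}\frac{d\ell}{\sqrt{1+\lambda^2\kappa^2}},
\qquad
\omega(\sigma)=\sigma+\int_0^M e^{-\psi(u)^2/(4M^2\sigma^2)}\,du.
\]
Thus $d_\lambda$ is a shortest-path distance on $T$, with $\ell/\sqrt{1+\lambda^2M^2}\leq d_\lambda\leq\ell$. By dominated convergence, $\omega(\sigma)\to0$ as $\sigma\to0$. Under Assumption \ref{A3}, the substitution $u=\sigma^{1/a}u'$ gives $\omega(\sigma)\leq C\sigma^{1/a}$ for $\sigma\leq1$.

\begin{theorem}\label{thm:upper}
Let $T$ satisfy Assumptions \ref{A1} and \ref{A2}. Let $1/M\leq\lambda\leq M$, $0<\sigma\leq1/2$ and $0\leq\eps\leq\sigma$. For all $p,q\in T$ and all $\eps$-observations $X$ of $p$ and $Y$ of $q$,
\begin{equation}\label{eq:main}
\left|\frac{\Delta(X,Y)}{\sqrt\pi\,\sigma}-d_\lambda(p,q)\right|\leq C\left(\omega(\sigma)+\frac{\eps^2}{\sigma^2}\right).
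\end{equation}
If Assumption \ref{A3} also holds and $\sigma=\eps^{2a/(2a+1)}$, the right-hand side is at most $C\eps^{2/(2a+1)}$.
\end{theorem}

The proof rests on two lemmas, in which we keep these hypotheses. Put $b=|p\wedge q|$, and split the integral \eqref{eq:inner} as $I_{\rm in}+I_{\rm out}$, where $I_{\rm in}$ is the contribution of the square $[0,b]^2$.

\begin{lemma}\label{lem:out}
We have $0\leq I_{\rm out}\leq C\sigma\,\omega(\sigma)$.
\end{lemma}

\begin{proof}
By \eqref{eq:xi} and \eqref{eq:G1}, the integrand is at most $Ce^{-\|v\|^2/(2\sigma^2)}$. If $s\leq b\leq s'$, then $\gamma_p(s)=\gamma_q(s)$, so $\|v\|\geq(s'-s)/M$. This region contributes at most
\begin{equation}\label{eq:corner}
C\iint_{s\leq b\leq s'}e^{-(s'-s)^2/(2M^2\sigma^2)}\,ds\,ds'=CM^2\sigma^2.
\end{equation}
The region $s'\leq b\leq s$ is symmetric.

If $s,s'>b$, the points $\gamma_p(s)$ and $\gamma_q(s')$ are at least $s-b$ apart in the tree. Hence $\|v\|\geq\psi(s-b)/M$, and
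\[
e^{-\|v\|^2/(2\sigma^2)}\leq e^{-\psi(s-b)^2/(4M^2\sigma^2)}\,e^{-\|\gamma_p(s)-\gamma_q(s')\|^2/(4\sigma^2)}.
\]
Fix $s$, and let $\gamma_q(s_0)$ be a point of $[r,q]$ nearest to $\gamma_p(s)$ in $\bR^n$. Then
\[
2\|\gamma_p(s)-\gamma_q(s')\|\geq\|\gamma_q(s_0)-\gamma_q(s')\|\geq|s_0-s'|/M.
\]
The second factor therefore has integral at most $C\sigma$ in $s'$. The first has integral at most $\omega(\sigma)$ in $s$. \qed
\end{proof}

\begin{lemma}\label{lem:in}
We have $I_{\rm in}=\sqrt\pi\,\sigma\,d_\lambda(r,p\wedge q)+O(\sigma^2+\eps^2/\sigma)$.
\end{lemma}

\begin{proof}
We may assume $b>0$. On $[0,b]$, write $z=z_p=z_q$. This map is Lipschitz. Its derivative has a right-continuous representative whose variation measure $\nu$ has mass at most $2M^2$. Moreover, $\|z'\|=\sqrt{1+\lambda^2\kappa^2}\geq1$. For $k=0,1$, set
\[
U_k(s)=\int_0^b\nabla^kG(z(s)-z(s'))\,ds',\qquad
\bar U_k(s)=\int_\bR\nabla^kG(uz'(s))\,du.
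\]
Then $\bar U_0=\sqrt\pi\,\sigma/\|z'\|$, and $\bar U_1=0$ because $\nabla G$ is odd. We first show that
\begin{equation}\label{eq:U}
\int_0^b\|U_k(s)-\bar U_k(s)\|\,ds\leq C\sigma^{2-k},\qquad k=0,1.
\end{equation}
Let $u=s-s'$, and let $I_{s,u}$ be the closed interval between $s-u$ and $s$. We have
\[
\|z(s)-z(s')-uz'(s)\|\leq|u|\,\nu(I_{s,u}),\qquad
\int_\bR\nu(I_{s,u})\,ds\leq2M^2|u|,
\]
the second bound by Fubini's theorem. Both $z(s)-z(s')$ and $uz'(s)$ have norm at least $|u|/M$. By \eqref{eq:G2}, replacing the former by the latter changes $U_k$ in $L^1([0,b])$ by at most
\[
C\sigma^{-k-1}\int_\bR u^2e^{-u^2/(2M^2\sigma^2)}\,du\leq C\sigma^{2-k}.
\]
It remains to extend the range of $s'$ from $[0,b]$ to $\bR$. This costs at most $C\sigma^{2-k}$, by \eqref{eq:G1} and the computation \eqref{eq:corner} at each endpoint. This proves \eqref{eq:U}.

We now expand in the noise. On $[0,b]^2$ we have $\|v\|\geq|s-s'|/M$, so $e^{-\|v\|^2/(2\sigma^2)}$ has integral $O(\sigma)$. Replacing $J_XJ_Y$ by $1$ in $I_{\rm in}$ thus costs $O(\eps\sigma)$. Taylor's formula and \eqref{eq:G1} give
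\[
G(v+\eta)=G(v)+\nabla G(v)\cdot\eta+O\bigl(\eps^2\sigma^{-2}e^{-\|v\|^2/(2\sigma^2)}\bigr).
\]
We integrate, exchanging $s$ and $s'$ in the term containing $\xi_Y$ and using again that $\nabla G$ is odd. The result is
\[
I_{\rm in}=\int_0^bU_0\,ds+\int_0^bU_1\cdot(\xi_X+\xi_Y)\,ds+O(\eps\sigma+\eps^2/\sigma).
\]
By \eqref{eq:U}, the first integral is $\sqrt\pi\,\sigma\,d_\lambda(r,p\wedge q)+O(\sigma^2)$ and the second is $O(\eps\sigma)$. Since $\eps\leq\sigma$, the lemma follows. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:upper}]
Together, the lemmas give
\[
\frac{\langle\mu_X,\mu_Y\rangle}{\sqrt\pi\,\sigma}=d_\lambda(r,p\wedge q)+O\bigl(\omega(\sigma)+\eps^2/\sigma^2\bigr).
\]
Apply this to $(X,X)$, $(Y,Y)$ and $(X,Y)$. The identity
\[
d_\lambda(p,q)=d_\lambda(r,p)+d_\lambda(r,q)-2d_\lambda(r,p\wedge q)
\]
then yields \eqref{eq:main}. For $\sigma=\eps^{2a/(2a+1)}$, both $\sigma^{1/a}$ and $\eps^2/\sigma^2$ equal $\eps^{2/(2a+1)}$. \qed
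\end{proof}

Proposition 1 of \cite{mct} follows on taking $\eps=0$ and $\sigma\to0$. Indeed, $d_\lambda$ is additive along paths, and on each edge it is bounded below uniformly in $\lambda\in[1/M,M]$. The three geometric conditions of that paper are not needed. At a positive noise level, we obtain exact reconstruction.

\begin{corollary}
In the setting of Theorem \ref{thm:upper}, let $\delta$ be the right-hand side of \eqref{eq:main}, and let $X_i$ be an $\eps$-observation of each node $i$. If every edge has $d_\lambda$-length greater than $2\delta$, then $T$ is the unique minimum spanning tree for the weights $\Delta(X_i,X_j)$. Under Assumption \ref{A3} and with $\sigma=\eps^{2a/(2a+1)}$, it suffices that all edges be longer than $C\eps^{2/(2a+1)}$.
\end{corollary}

\begin{proof}
Let $i,j$ be non-adjacent nodes and let $(k,l)$ be an edge of $[i,j]$. This path contains another edge, so $d_\lambda(i,j)>d_\lambda(k,l)+2\delta$, and hence $\Delta(X_i,X_j)>\Delta(X_k,X_l)$. The pair $(i,j)$ is thus strictly the heaviest on a cycle, and belongs to no minimum spanning tree. \qed
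\end{proof}

Internal nodes need not be observed. By Atteson's theorem \cite{atteson}, neighbor joining returns the topology of a weighted binary tree whenever all leaf-to-leaf distances are known with error less than half the smallest edge weight. The condition of the corollary therefore also suffices to recover the unrooted topology of a binary tree from its nodes of degree one.

\section{Optimality of the estimate}
\label{sec:lower}
Fix $a$, $M$ and $\eps>0$. Let $\cT_a$ be the class of trees satisfying Assumptions \ref{A1}--\ref{A3}, and let $\cT_a^+$ be the larger class in which Assumption \ref{A2} is dropped.

A \emph{dissimilarity} is any real function $D$ of two oriented curves. It may depend on $a$, $M$ and $\eps$. We call it \emph{$\delta$-accurate} on a class if every tree of the class admits edge weights, no smaller than the edge lengths, whose shortest-path distance $d$ satisfies
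\[
|D(X,Y)-d(i,j)|\leq\delta
\]
for all nodes $i,j\neq r$, distinct or not, and all $\eps$-observations $X$ of $i$ and $Y$ of $j$. As in \cite{mct}, the weights are thus not prescribed. The lower bound on them fixes the scale and prevents edges from collapsing. The \emph{best accuracy} of a family of dissimilarities is the infimum of the $\delta$ for which one of its members is $\delta$-accurate.

We call $D$ \emph{Hilbertian} if $D(X,Y)=\|\Phi(X)-\Phi(Y)\|^2$ for some map $\Phi$ into a real Hilbert space. No additivity, invariance or continuity is required of $\Phi$. This covers varifolds with any kernel, and indeed every positive definite kernel on curves.

\begin{theorem}\label{thm:lower}
For each $a\geq1$ there is $M_0$ such that, for $M\geq M_0$ and all sufficiently small $\eps>0$, the following hold.
\begin{enumerate}
\item[(i)] The best accuracy on $\cT_a$ of the dissimilarities $\alpha\Delta$, over all $\alpha,\sigma_x,\sigma_t>0$, is $\asymp\eps^{2/(2a+1)}$.
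\item[(ii)] The best accuracy of Hilbertian dissimilarities is $\asymp\eps^{2/(2a+1)}$ on $\cT_a^+$. If $a\geq2$, the same is true on $\cT_a$.
\item[(iii)] The best accuracy of arbitrary dissimilarities is $\asymp\eps^{1/a}$ on both classes.
\end{enumerate}
\end{theorem}

We again begin with two lemmas. The first supplies test trees, all lying in a fixed coordinate plane of $\bR^n$.

\begin{lemma}\label{lem:fork}
Let $f,g:[0,1]\to\bR$ have $A$-Lipschitz derivatives bounded by $A$, and let $0<u_0<u_0+h\leq1$. Suppose that
\[
g(u)-f(u)=\beta\,(u-u_0)_+^{a+1}\quad\text{on }[0,u_0+h],\qquad|\beta|\geq1.
\]
Consider a tree rooted at $(0,f(0))$ and contained in the union of the graph of $f$ and the graph of $g|_{[0,u_0+h]}$. It belongs to $\cT_a^+$ once $M$ is large enough in terms of $a$ and $A$. It also belongs to $\cT_a$ if $f''$ and $g''$ have total variation at most $A$. The same conclusions hold for the graph of $f$ alone.
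\end{lemma}

\begin{proof}
In this proof, constants depend only on $a$ and $A$. On each graph, arc length is comparable to the abscissa. The curvature vector of the graph of $f$ is $f''\,(-f',1)/(1+f'^2)^2$, and likewise for $g$. This gives the claims about Assumptions \ref{A1} and \ref{A2}.

For Assumption \ref{A3}, take points $p,q$ with abscissas $u,v$, and let $\rho=\|(p,\vec t(p))-(q,\vec t(q))\|$. Then $|u-v|^a\leq|u-v|\leq\rho$. If the points lie on one graph, it follows that $\ell(p,q)^a\leq C\rho$. Otherwise, say $p=(u,g(u))$ and $q=(v,f(v))$ with $u,v>u_0$. Since slopes are bounded, $|g'(u)-f'(v)|\leq C\rho$. Therefore
\[
(u-u_0)^a\leq|g'(u)-f'(u)|\leq C\rho+A|u-v|\leq C\rho.
\]
As $\ell(p,q)\leq C(u-u_0+|u-v|)$, we again get $\ell(p,q)^a\leq C\rho$. \qed
\end{proof}

Note also that if $|f-g|\leq\eps$ and $|f'-g'|\leq\eps$ on an interval starting at $0$, then over that interval the graph of $g$ is an $\eps$-observation of the endpoint of the graph of $f$. The deformation is $(u,y)\mapsto(u,y+g(u)-f(u))$.

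The second lemma is a form of the metric cotype inequality for Hilbert spaces, due to Mendel and Naor \cite{mn}. We include the Fourier argument for the version we need.

\begin{lemma}\label{lem:cotype}
Let $m\geq2$ be an integer, let $N=m^2$, and let $F$ map $\bZ_{2m}^N$ into a Hilbert space. Let $x$ be uniform on $\bZ_{2m}^N$. Independently, let $\zeta$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then, with $e_j$ the coordinate vectors,
\[
\frac1N\sum_{j=1}^N\bE\|F(x+me_j)-F(x)\|^2\leq4\,\bE\|F(x+\zeta)-F(x)\|^2.
\]
\end{lemma}

\begin{proof}
After complexification, write $F(x)=\sum_k\hat F(k)e^{\mathrm i\pi k\cdot x/m}$ with $k\in\bZ_{2m}^N$. Let $N_k$ be the number of odd coordinates of $k$. By Parseval's identity, the left-hand side equals $4\sum_k(N_k/N)\|\hat F(k)\|^2$, and
\[
\bE\|F(x+\zeta)-F(x)\|^2=2\sum_k\Bigl(1-\prod_{j=1}^N\cos^2\frac{\pi k_j}{2m}\Bigr)\|\hat F(k)\|^2.
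\]
For odd $k_j$, we have $\cos^2\frac{\pi k_j}{2m}\leq1-\sin^2\frac{\pi}{2m}\leq1-1/N$. The expression in parentheses is therefore at least $1-e^{-N_k/N}\geq N_k/(2N)$. \qed
\end{proof}

We record one consequence of accuracy. Let $D$ be Hilbertian and $\delta$-accurate, and write $\Phi_i=\Phi([r,i])$ for the nodes $i\neq r$ of a tree in the class. If $j$ lies on $[i,k]$, then $d(i,k)=d(i,j)+d(j,k)$. The definition of accuracy and polarization give
\begin{equation}\label{eq:orth}
\|\Phi_i-\Phi_j\|^2\geq\ell(i,j)-\delta,\qquad
|\langle\Phi_i-\Phi_j,\Phi_k-\Phi_j\rangle|\leq\tfrac32\delta.
\end{equation}
Below, Lemma \ref{lem:fork} is always applied with $A$ depending only on $a$. This determines $M_0$.

\begin{proof}[of Theorem \ref{thm:lower}(i)]
For the upper bound, apply Theorem \ref{thm:upper} with $\lambda=1$ and $\sigma=\eps^{2a/(2a+1)}$. We take $\alpha=\sqrt{1+M^2}/(\sqrt\pi\,\sigma)$ and $d=\sqrt{1+M^2}\,d_1\geq\ell$.

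Conversely, let $\alpha\Delta$ be $\delta$-accurate. We may assume $\delta\leq1/8$. Put $\tau=\min(\sigma_x,\sigma_t)$. We first bound $\tau$ from below. Let $S$ be the graph of $0$ on $[0,1]$, with nodes at its endpoints and its midpoint. By \eqref{eq:orth} and the positivity of the kernel, $\alpha\|\mu_S\|^2\geq1/2-\delta\geq1/4$. Let $S'$ be a translate of $S$ by $\eps$ in a normal direction. Let $S''$ be a rotation of $S$ about the root that moves its unit tangent by $\eps$. Both are $\eps$-observations of the leaf, their varifolds have the same norm as $\mu_S$, and
\[
\langle\mu_S,\mu_{S'}\rangle=e^{-\eps^2/\sigma_x^2}\|\mu_S\|^2,\qquad
\langle\mu_S,\mu_{S''}\rangle\leq e^{-\eps^2/\sigma_t^2}\|\mu_S\|^2.
\]
The inequality uses $\|st-s't'\|\geq|s-s'|$ for unit vectors $t,t'$ and $s,s'\geq0$. Since $\alpha\Delta(S,S')$ and $\alpha\Delta(S,S'')$ are at most $\delta$, we get $1-e^{-\eps^2/\tau^2}\leq2\delta$. Hence
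\begin{equation}\label{eq:taulow}
\eps^2\leq4\delta\tau^2.
\end{equation}

To bound $\tau$ from above, let $h=4\delta$ and consider the tree formed by the graphs of $\pm(u-1/2)_+^{a+1}$ over $[0,1/2+h]$. Let $\mu_\pm$ be the varifolds of its two terminal edges. By \eqref{eq:orth},
\[
\alpha\|\mu_+\|^2\geq3\delta,\qquad\alpha\langle\mu_+,\mu_-\rangle\leq\tfrac32\delta.
\]
On the upper edge, the vertical components of position and unit tangent lie in $[0,(a+1)h^a]$. The lower edge is its mirror image, and $(y+y')^2=(y-y')^2+4yy'$. Comparing the two double integrals pointwise gives
\[
\langle\mu_+,\mu_-\rangle\geq e^{-8(a+1)^2h^{2a}/\tau^2}\|\mu_+\|^2.
\]
The exponential is thus at most $1/2$, which means that
\begin{equation}\label{eq:tauup}
\tau\leq C\delta^a.
\end{equation}
Combining \eqref{eq:taulow} and \eqref{eq:tauup}, we obtain $\eps^2\leq C\delta^{2a+1}$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}(ii)]
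For the lower bound, we use curves carrying many small bumps. Reversing one bump must move $\Phi$ appreciably, whereas changing all the bumps slightly must not. Lemma \ref{lem:cotype} puts these two requirements in conflict.

Let $\varphi(u)=u_+^{a+1}\chi(u)$, where $\chi$ is smooth, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then $\varphi''$ is bounded and has finite total variation. With $B=\max(\|\varphi\|_\infty,\|\varphi'\|_\infty)$, put
\[
m=\bigl\lceil(\pi B/\eps)^{1/(2a+1)}\bigr\rceil,\qquad N=m^2,\qquad h=\frac1{2N+2},\qquad u_j=2jh.
\]
Then $m\geq2$ and $h\geq c\,\eps^{2/(2a+1)}$. For $x\in\bZ_{2m}^N$ and $u\in[0,1]$, define
\[
f_x(u)=h^{a+1}\sum_{j=1}^N\cos\Bigl(\frac{\pi x_j}m\Bigr)\,\varphi\Bigl(\frac{u-u_j}h\Bigr).
\]
The supports of the summands have disjoint interiors. Hence $|f_x'|\leq Bh^a$ and $|f_x''|\leq\|\varphi''\|_\infty h^{a-1}$. The total variation of $f_x''$ is at most $Nh^{a-1}\leq h^{a-2}$ times that of $\varphi''$. By Lemma \ref{lem:fork}, the trees built below belong to $\cT_a^+$, and to $\cT_a$ if $a\geq2$. Let $D$ be Hilbertian and $\delta$-accurate on the class in question, and let $F(x)$ be the image under $\Phi$ of the graph of $f_x$.

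For $\zeta\in\{-1,0,1\}^N$, the function $f_{x+\zeta}-f_x$ and its derivative are bounded by $\pi Bh^a/m\leq\pi Bm^{-2a-1}\leq\eps$. The two graphs are therefore $\eps$-observations of the same leaf, so
\begin{equation}\label{eq:small}
\|F(x+\zeta)-F(x)\|^2\leq\delta.
\end{equation}

Next, suppose that $|\cos(\pi x_j/m)|\geq1/2$, and let $x'=x+me_j$. The graphs of $f_x$ and $f_{x'}$ split at $u_j$ and later merge, so they are not paths of a common tree. We compare them through two auxiliary trees. Let $P$ and $Q$ be the images under $\Phi$ of the graph of $f_x$ over $[0,u_j]$ and over $[0,u_j+h]$. The first tree is the graph of $f_x$, with nodes over $0$, $u_j$, $u_j+h$ and $1$. For this tree, \eqref{eq:orth} gives
\[
\|Q-P\|^2\geq h-\delta,\qquad|\langle F(x)-Q,Q-P\rangle|\leq\tfrac32\delta.
\]
The second tree is the graph of $f_{x'}$, with the graph of $f_x$ over $[u_j,u_j+h]$ attached as a terminal edge. Lemma \ref{lem:fork} applies with $\beta=2\cos(\pi x_j/m)$. Here $P$ corresponds to the branching node, so
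\[
|\langle F(x')-P,Q-P\rangle|\leq\tfrac32\delta.
\]
It follows that $\langle F(x)-F(x'),Q-P\rangle\geq\|Q-P\|^2-3\delta$. Consequently,
\begin{equation}\label{eq:large}
\|F(x)-F(x')\|^2\geq2\langle F(x)-F(x'),Q-P\rangle-\|Q-P\|^2\geq h-7\delta.
\end{equation}

For uniform $x$, we have $\bE\cos^2(\pi x_j/m)=1/2$. The event $|\cos(\pi x_j/m)|\geq1/2$ thus has probability at least $1/3$. Inserting \eqref{eq:small} and \eqref{eq:large} into Lemma \ref{lem:cotype} gives $(h-7\delta)/3\leq4\delta$, that is,
\[
\delta\geq h/19\geq c\,\eps^{2/(2a+1)}.
\]

On $\cT_a$, the matching upper bound is given by (i). On $\cT_a^+$, we use a different map. Take $\lambda=1$ and $\sigma=\eps^{2a/(2a+1)}$. Let $y_X(s)$ be the position and unit tangent of $X$ at arc length $s$. Define $\Phi(X)\in L^2(\bR_+;W)$ by $\Phi(X)(s)=K(y_X(s),\cdot)$ up to the length $\ell(X)$ of $X$, and by $0$ afterwards. Then
\[
\langle\Phi(X),\Phi(Y)\rangle=\int_0^{\min(\ell(X),\ell(Y))}G(y_X(s)-y_Y(s))\,ds.
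\]
Let $X,Y$ be $\eps$-observations of $p,q$, and put $b=|p\wedge q|$. Arc length on $X$ differs from the parameter in \eqref{eq:noise} by at most $M\eps$, and $z_p$ is $(1+M)$-Lipschitz. Thus $|\ell(X)-|p||\leq M\eps$, and $\|y_X-z_p\|\leq C\eps$ wherever both are defined. The same holds for $Y$. Outside a set of measure $O(\eps)$, the integrand is therefore $1-O(\eps^2/\sigma^2)$ for $s\leq b$, and at most $Ce^{-\psi(s-b)^2/(2\sigma^2)}$ for $s>b$, by \eqref{eq:G1}. Hence
\[
\langle\Phi(X),\Phi(Y)\rangle=b+O(\eps+\eps^2/\sigma^2+\sigma^{1/a}).
\]
Expanding the square gives $\|\Phi(X)-\Phi(Y)\|^2=\ell(p,q)+O(\eps^{2/(2a+1)})$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}(iii)]
Choose $h$ with $(a+1)h^a=\eps$. For small $\eps$, the graphs of $0$ and $(u-1/2)_+^{a+1}$ over $[0,1/2+h]$ form a tree in $\cT_a$ whose leaves are at least $2h$ apart. The first graph $X$ is an $\eps$-observation of both leaves. Accuracy requires $2h-\delta\leq D(X,X)\leq\delta$, so $\delta\geq h\geq c\,\eps^{1/a}$.

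For the upper bound on $\cT_a^+$, we thicken the membership test mentioned in \cite[Section 2]{mct}. Let $L(X,Y)$ be the length of the part of $X$ on which $y_X$ is at distance more than $6\eps$ from the range of $y_Y$. Put $D(X,Y)=L(X,Y)+L(Y,X)$. Let $X,Y$ be $\eps$-observations of $p,q$, parameterized as in \eqref{eq:noise}, and let $b=|p\wedge q|$. With $\lambda=1$, we have $\|\xi_X\|,\|\xi_Y\|\leq3\eps$. Apart from finitely many exceptions, no parameter $s\leq b$ is counted in $L(X,Y)$. Those with $s>b+(12M\eps)^{1/a}$ are counted, because $z_p(s)$ is at distance at least $(s-b)^a/M>12\eps$ from the range of $z_q$. Since $|J_X-1|\leq\eps$, we get $L(X,Y)=|p|-b+O(\eps^{1/a})$. Hence $D(X,Y)=\ell(p,q)+O(\eps^{1/a})$. \qed
\end{proof}

Inequalities \eqref{eq:taulow} and \eqref{eq:tauup} also bear on the tuning of the kernel. Every choice that attains the optimal rate has
\[
\min(\sigma_x,\sigma_t)\asymp\eps^{2a/(2a+1)}.
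\]
If instead either bandwidth is a fixed multiple of the noise level, the worst-case error stays bounded away from zero as $\eps\to0$.

\section{Conclusion}
We have turned the asymptotic additivity of squared varifold distances into a uniform error bound for separately perturbed paths, and deduced a condition for exact recovery of the tree. The resulting rate $\eps^{2/(2a+1)}$ is sharp for Gaussian varifolds at every separation order $a\geq1$. For $a\geq2$, improving it requires giving up Hilbertian dissimilarities altogether, and the best possible rate is then $\eps^{1/a}$. For $1\leq a<2$, we proved the Hilbertian lower bound only on the larger class $\cT_a^+$, and we leave open whether it holds on $\cT_a$. It also remains to bound the noise level $\eps$ for curves integrated from sequencing data.

\begin{thebibliography}{99}
\bibitem{atteson} Atteson, K.: The performance of neighbor-joining methods of phylogenetic reconstruction. Algorithmica \textbf{25}, 251--278 (1999)
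\bibitem{bw} Bubenik, P., Wagner, A.: Embeddings of persistence diagrams into Hilbert spaces. arXiv:1905.05604 (2019)
\bibitem{cb} Carri\`ere, M., Bauer, U.: On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. arXiv:1806.06924 (2018)
\bibitem{enflo} Enflo, P.: On a problem of Smirnov. Arkiv f\"or Matematik \textbf{8}, 107--109 (1969)
\bibitem{kaltenmark} Kaltenmark, I., Charlier, B., Charon, N.: A general framework for curve and surface comparison and registration with oriented varifolds. In: IEEE Conference on Computer Vision and Pattern Recognition, pp. 3346--3355 (2017)
\bibitem{lamanno} La Manno, G., Soldatov, R., Zeisel, A., et al.: RNA velocity of single cells. Nature \textbf{560}, 494--498 (2018)
\bibitem{lrw} Lecci, F., Rinaldo, A., Wasserman, L.: Statistical analysis of metric graph reconstruction. Journal of Machine Learning Research \textbf{15} (2014). arXiv:1305.1212
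\bibitem{mct} Maignant, E., Conrad, T., von Tycowicz, C.: Tree inference with varifold distances. In: Geometric Science of Information (GSI 2025). LNCS, vol. 16034. Springer (2025). arXiv:2507.11313
\bibitem{velotree} Maignant, E., Conrad, T., von Tycowicz, C.: VeloTree: Inferring single-cell trajectories from RNA velocity fields with varifold distances. arXiv:2604.02380 (2026)
\bibitem{mn} Mendel, M., Naor, A.: Metric cotype. Annals of Mathematics \textbf{168}, 247--298 (2008)
\bibitem{saelens} Saelens, W., Cannoodt, R., Todorov, H., Saeys, Y.: A comparison of single-cell trajectory inference methods. Nature Biotechnology \textbf{37}, 547--554 (2019)
\end{thebibliography}
\end{document}
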